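# A Short Convergence Proof for Projective Splitting with Deviations via a Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider finitely many maximal monotone operators on a real Hilbert space whose sum has a zero. We give a short, self-contained proof of the theorem of Bello and Yusuf that projective splitting with safeguarded deviations either stops at a solution or converges weakly to one. The hypotheses are those of the original argument. They include stepsizes bounded away from zero and infinity, and an example shows that neither bound can be omitted. The main observation is that an iteration with a deviation is a reflection in a doubled space, after which the safeguard shortens the second coordinate. Weak cluster points are then identified from the definition of maximal monotonicity, with no appeal to a demiclosedness theorem or an auxiliary primal-dual operator.

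**Keywords:** Projective Splitting; Monotone Operators; Deviations; Fejér Monotonicity.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 49M27.

## 1. Introduction

Given maximal monotone operators $T_1,\dots,T_n$ on a real Hilbert space $\mathcal H$, we look for $z\in\mathcal H$ with

$$0\in\sum_{i=1}^n T_i(z).\tag{1.1}$$

Projective splitting, due to Eckstein and Svaiter [6, 7], uses one point of each graph to build a halfspace containing all primal-dual solutions of (1.1), and projects onto that halfspace. An inertial version was studied in [10]. Deviations are freely chosen perturbations subject to a computable norm bound, called the safeguard. They were developed for forward-backward methods in [2, 14].

Bello and Yusuf [4] combined the two ideas. Their main result [4, Theorem 4.6] says that, if (1.1) is solvable and the stepsizes stay in a compact subinterval of $(0,\infty)$, then Algorithm 2 below stops at a solution or converges weakly to one. Their proof, the only one we know of, passes through eleven lemmas, three of them quoted from the literature. It has three ingredients:

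- a Lyapunov computation that follows [14, Lemma 2];
- a chain of estimates on the separating function, as in [10, Lemma 3.3];
- the demiclosedness principle of [1, Proposition 2.4].

Related analyses without deviations also need a separate result for the last step. They use either a demiclosedness principle for several operators [1, 3, 15] or the maximal monotonicity of an auxiliary primal-dual operator [5, 8, 9].

In this work, we prove the full theorem from three short lemmas. Two changes account for the simplification.

First, a geometric observation replaces the Lyapunov computation. Pair the iterate with its suitably scaled deviation, and reflect this pair in a hyperplane. The first coordinate of the mirror image is the next iterate, and the length of the second is exactly the quantity $l_k$ in the safeguard. So the pairs are Fejér monotone for the same reason as in the classical reflection method of Motzkin and Schoenberg [12]. The resulting inequality is essentially that of [14] and [4]. To our knowledge, its derivation by a reflection is new.

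Second, we test the iterates against a *fixed* separating function. Such a function is affine, so it passes to weak limits, and these functions together characterize the solution set. That characterization is due to Alotaibi, Combettes and Shahzad [1, Proposition 2.2(iii)], who treat cluster points by a different argument. Taking limits in a monotonicity inequality is a classical device, which also underlies the Fitzpatrick function argument in [15, Lemmas 4 and 5]. Here it takes one line.

Uniqueness of the cluster point follows from Opial's argument [13], which we include. The only theorem used without proof in the convergence argument is the weak sequential compactness of closed balls in a Hilbert space.

Section 2 fixes notation and characterizes the solution set. Section 3 treats the deviations in an abstract setting, and Section 4 proves the main theorem. Section 5 shows that the stepsize bounds cannot be omitted, and Section 6 concludes.

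## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $Gr(T)$ for the graph of $T$. Products of Hilbert spaces carry the usual inner product. For $p=(z,w_1,\dots,w_{n-1})\in\mathcal H^n$ we always set $w_n:=-\sum_{i<n}w_i$, and we name the components of $p^k$, $\hat p^k$ and $\bar p$ in the same way. The extended solution set is

$$\mathcal S:=\{p\in\mathcal H^n:\ w_i\in T_iz,\ i=1,\dots,n\}.$$

Throughout, we assume that (1.1) has a solution, that is, $\mathcal S\ne\emptyset$.

By definition, an operator $T$ is maximal monotone when, for all $z,w\in\mathcal H$,

$$w\in Tz\iff\langle z-a,b-w\rangle\le0\ \text{ for all }(a,b)\in Gr(T).\tag{2.1}$$

The *separator* built from pairs $(a_i,b_i)\in Gr(T_i)$, $i=1,\dots,n$, is the function

$$\psi(p):=\sum_{i=1}^n\langle z-a_i,b_i-w_i\rangle .\tag{2.2}$$

Its quadratic part vanishes because $\sum_{i=1}^n w_i=0$. Thus $\psi$ is affine and continuous, hence weakly continuous, and

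$$\nabla\psi=\Big(\sum_{i=1}^nb_i,\ a_1-a_n,\ \dots,\ a_{n-1}-a_n\Big).\tag{2.3}$$

**Lemma 2.1** (cf. [1, Proposition 2.2(iii)]). *A point $p$ lies in $\mathcal S$ if and only if $\psi(p)\le0$ for every separator $\psi$.*

*Proof.* If $p\in\mathcal S$, every term of (2.2) is nonpositive by (2.1). Suppose $p\notin\mathcal S$. For each $i$ with $w_i\notin T_iz$, use (2.1) to choose a pair that makes the $i$th term positive. For the other indices take $(a_i,b_i)=(z,w_i)$. Then $\psi(p)>0$. □

We also recall how reflections affect distances. Let $\Phi$ be a nonconstant continuous affine function on a Hilbert space. The mirror image of a point $P$ in the hyperplane $\{\Phi=0\}$ is

$$R=P-\frac{2\Phi(P)}{\|\nabla\Phi\|^2}\nabla\Phi .$$

Expanding the square gives $\|R-Q\|^2=\|P-Q\|^2+4\Phi(P)\Phi(Q)/\|\nabla\Phi\|^2$. Hence

$$\Phi(Q)\le0\le\Phi(P)\implies\|R-Q\|\le\|P-Q\|.\tag{2.4}$$

## 3. An Abstract Framework: Deviations as Reflections

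We begin with the abstract scheme of [4], which leaves the choice of the halfspaces open.

**Algorithm 1: Halfspace Projections with Deviations**

**Step 0:** Take $p^1,v^1\in\mathcal H^n$, $0<\epsilon<1$, and parameters $0\le\xi_k<1-\epsilon$ and $\epsilon\le\beta_k\le2-\frac\epsilon2$. Repeat Steps 1–4 for $k=1,2,\dots$

**Step 1:** Set $\hat p^k=p^k+v^k$.

**Step 2:** Choose a nonconstant continuous affine function $\varphi_k$ with $\varphi_k\le0$ on $\mathcal S$, and set

$$d^k=\frac{\max\{0,\varphi_k(\hat p^k)\}}{\|\nabla\varphi_k\|^2}\nabla\varphi_k,\qquad\tilde p^{k+1}=\hat p^k-d^k.\tag{3.1}$$

**Step 3:** Set $p^{k+1}=p^k-\beta_kd^k$.

**Step 4:** Choose any $v^{k+1}$ with

$$\frac{\beta_{k+1}}{2-\beta_{k+1}}\|v^{k+1}\|^2\le\xi_kl_k^2,\qquad l_k^2:=\beta_k(2-\beta_k)\Big\|\tilde p^{k+1}-p^k-\frac{1-\beta_k}{2-\beta_k}v^k\Big\|^2.$$

**Remark 3.1.** Put $c_k:=\sqrt{\beta_k/(2-\beta_k)}$. Since $\tilde p^{k+1}-p^k=v^k-d^k$, Step 4 reads

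$$\|c_{k+1}v^{k+1}\|^2\le\xi_kl_k^2,\qquad l_k=c_k\|v^k-(2-\beta_k)d^k\|.\tag{3.2}$$

**Lemma 3.2.** *In Algorithm 1, $v^k\to0$, $d^k\to0$, and $\|p^k-p\|$ converges for every $p\in\mathcal S$.*

*Proof.* Fix $p\in\mathcal S$. In $\mathcal H^n\times\mathcal H^n$, consider two points and an affine function:

$$P^k:=(p^k,c_kv^k),\qquad Q:=(p,0),\qquad\Phi_k(q,u):=\varphi_k(q+u/c_k).$$

Then $\Phi_k(P^k)=\varphi_k(\hat p^k)$ and $\Phi_k(Q)\le0$. The gradient $\nabla\Phi_k=(\nabla\varphi_k,\nabla\varphi_k/c_k)$ has squared norm $2\|\nabla\varphi_k\|^2/\beta_k$. So, if $\varphi_k(\hat p^k)\ge0$, the mirror image of $P^k$ in $\{\Phi_k=0\}$ is

$$R^k:=P^k-\beta_k(d^k,d^k/c_k)=\Big(p^{k+1},\ c_k\big(v^k-(2-\beta_k)d^k\big)\Big).$$

If $\varphi_k(\hat p^k)<0$, the same formula gives $R^k=P^k$.

By (3.2), the second coordinate of $R^k$ has norm $l_k$, and $P^{k+1}$ is obtained by replacing it with a vector of squared norm at most $(1-\epsilon)l_k^2$. Together with (2.4), this gives

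$$\|P^{k+1}-Q\|^2+\epsilon l_k^2\le\|R^k-Q\|^2\le\|P^k-Q\|^2.$$

Hence $\|P^k-Q\|$ converges and $l_k\to0$. By (3.2), $c_kv^k\to0$, so $\|p^k-p\|$ converges. Finally, $c_k^2\ge\epsilon/2$ and $2-\beta_k\ge\epsilon/2$, so (3.2) gives first $v^k\to0$ and then $d^k\to0$. □

## 4. Convergence of Projective Splitting with Deviations

We now specify the halfspaces. The following is Algorithm 2 of [4], written in vector form.

**Algorithm 2: Projective Splitting with Deviations**

Run Algorithm 1, choosing $\varphi_k$ in Step 2 as follows.

**Step 2a:** For $i=1,\dots,n$, choose $\rho_i^k>0$ and find $(x_i^k,y_i^k)\in Gr(T_i)$ with

$$x_i^k+\rho_i^ky_i^k=\hat z^k+\rho_i^k\hat w_i^k.\tag{4.1}$$

**Step 2b:** If $x_1^k=\dots=x_n^k$ and $\sum_{i=1}^ny_i^k=0$, stop with final iterate $p^{k+1}:=(x_n^k,y_1^k,\dots,y_{n-1}^k)$. Otherwise, let $\varphi_k$ be the separator built from the pairs $(x_i^k,y_i^k)$.

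We assume that there are constants $\underline\rho$ and $\overline\rho$ with

$$0<\underline\rho\le\rho_i^k\le\overline\rho<\infty\quad\text{for all }i,k.\tag{4.2}$$

**Remark 4.1.**

(*i*) The function $\varphi_k$ is admissible in Algorithm 1: it is nonconstant by (2.3) and nonpositive on $\mathcal S$ by Lemma 2.1. The pairs in (4.1) exist by Minty's theorem [11], which states that $I+\rho T$ is onto when $T$ is maximal monotone and $\rho>0$. That theorem is needed only to know that the algorithm can be run.

(*ii*) Condition (4.2) is not repeated in the statement of [4, Theorem 4.6], but its proof uses it. The bounds appear in [4, Lemma 4.2], printed with $0\le\underline\rho$, and [4, Lemma 4.3] requires $\underline\rho>0$. Example 5.1 shows that the theorem is false if either bound is omitted.

**Lemma 4.2.** *If (4.2) holds and Algorithm 2 does not stop, then $x_i^k-z^k\to0$ and $y_i^k-w_i^k\to0$ for $i=1,\dots,n$.*

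*Proof.* Put $r_i^k:=\hat z^k-x_i^k$ and $m_k:=\max_i\|r_i^k\|$. By (4.1), $y_i^k-\hat w_i^k=r_i^k/\rho_i^k$. Since $\sum_{i=1}^n\hat w_i^k=0$, formulas (2.2) and (2.3) become

$$\varphi_k(\hat p^k)=\sum_{i=1}^n\frac{\|r_i^k\|^2}{\rho_i^k},\qquad\nabla\varphi_k=\Big(\sum_{i=1}^n\frac{r_i^k}{\rho_i^k},\ r_n^k-r_1^k,\ \dots,\ r_n^k-r_{n-1}^k\Big).$$

By (3.1) and the triangle inequality,

$$m_k^2/\overline\rho\le\varphi_k(\hat p^k)=\|\nabla\varphi_k\|\,\|d^k\|\le n(2+1/\underline\rho)\,m_k\|d^k\|.$$

Lemma 3.2 gives $d^k\to0$, so $m_k\to0$. Thus $x_i^k-\hat z^k\to0$ and $y_i^k-\hat w_i^k\to0$. The claim follows because $\hat p^k-p^k=v^k\to0$. □

**Theorem 4.3** ([4, Theorem 4.6]). *Let $T_1,\dots,T_n$ be maximal monotone with $\mathcal S\neq\emptyset$, and run Algorithm 2 with stepsizes satisfying (4.2). If it stops, its final iterate lies in $\mathcal S$. Otherwise, there is $\bar p=(\bar z,\bar w_1,\dots,\bar w_{n-1})\in\mathcal S$ such that*

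$$z^k\rightharpoonup\bar z,\qquad w_i^k\rightharpoonup\bar w_i,\qquad x_i^k\rightharpoonup\bar z,\qquad y_i^k\rightharpoonup\bar w_i,\qquad i=1,\dots,n.$$

*Proof.* If the algorithm stops, then $y_i^k\in T_ix_n^k$ for all $i$ and $y_n^k=-\sum_{i<n}y_i^k$. So the final iterate lies in $\mathcal S$.

Suppose it does not stop. By Lemma 3.2, $\{p^k\}$ is bounded. Fix a separator $\psi$, built from pairs $(a_i,b_i)$. Boundedness and Lemma 4.2 give

$$\psi(p^k)=\sum_{i=1}^n\langle x_i^k-a_i,\ b_i-y_i^k\rangle+o(1),$$

and the sum is nonpositive by monotonicity. As $\psi$ is weakly continuous, it is nonpositive at every weak cluster point of $\{p^k\}$. Since $\psi$ was arbitrary, Lemma 2.1 places all these points in $\mathcal S$.

Let $p$ and $q$ be two of them. By Lemma 3.2, the sequence

$$2\langle p^k,q-p\rangle=\|p^k-p\|^2-\|p^k-q\|^2+\|q\|^2-\|p\|^2$$

converges. Passing to the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$.

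The bounded sequence $\{p^k\}$ therefore has exactly one weak cluster point $\bar p\in\mathcal S$, and $p^k\rightharpoonup\bar p$. This also gives $w_n^k=-\sum_{i<n}w_i^k\rightharpoonup\bar w_n$. The limits of $x_i^k$ and $y_i^k$ follow from Lemma 4.2. □

**Remark 4.4.** The proof of [4, Lemma 4.4] infers that $\{p^k\}$ is a Cauchy sequence from the convergence of $\|p^k-p\|$. This inference is not valid in general. Its purpose is to obtain $d^k\to0$, which Lemma 3.2 derives from $l_k\to0$, as in the proof of [14, Theorem 1].

The result on controlled inertia [4, Corollary 1] is a special case.

**Corollary 4.5.** *Assume $\mathcal S\ne\emptyset$ and (4.2), and let $p^0\in\mathcal H^n$. The conclusions of Theorem 4.3 hold when Algorithm 2 is run with $v^k=t_k(p^k-p^{k-1})$, where $t_k\in[0,1]$ and*

$$t_{k+1}^2\|p^{k+1}-p^k\|^2\le\frac{2-\beta_{k+1}}{\beta_{k+1}}\,\xi_kl_k^2\quad\text{for all }k\ge1.$$

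*Proof.* For these deviations, the displayed condition is Step 4 of Algorithm 1. □

## 5. An Example on the Stepsizes

**Example 5.1.** Let $\mathcal H=\mathbb R$, $n=2$ and $T_1=T_2=I$, so that $\mathcal S=\{(0,0)\}$. Take $v^k=0$, $\beta_k=1$ and $\rho_1^k=\rho_2^k=\rho_k$. At $p^k=(z,w)$, equation (4.1) gives

$$x_1^k=y_1^k=\frac{z+\rho_kw}{1+\rho_k},\qquad x_2^k=y_2^k=\frac{z-\rho_kw}{1+\rho_k}.$$

Therefore

$$\varphi_k(p^k)=\frac{2\rho_k(z^2+w^2)}{(1+\rho_k)^2},\qquad\nabla\varphi_k=\frac{2}{1+\rho_k}(z,\rho_kw).$$

The algorithm does not stop at a nonzero point. On the two axes it acts by

$$(z,0)\mapsto\Big(\frac z{1+\rho_k},0\Big),\qquad(0,w)\mapsto\Big(0,\frac w{1+1/\rho_k}\Big).$$

Put $\kappa:=\prod_{k\ge1}(1+2^{-k})^{-1}\ge e^{-1}$.

- If $p^1=(1,0)$ and $\rho_k=2^{-k}$, then $p^k\to(\kappa,0)\notin\mathcal S$. Only the lower bound in (4.2) fails.
- If $p^1=(0,1)$ and $\rho_k=2^k$, then $p^k\to(0,\kappa)\notin\mathcal S$. Only the upper bound fails.

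## 6. Conclusion and Further Research

For a solvable problem (1.1) and stepsizes satisfying (4.2), weak convergence of projective splitting with deviations follows from a reflection, one residual estimate, and the definition of maximal monotonicity. The reflection also explains the form of the safeguard: $l_k$ is the length of the second coordinate of the mirror image.

The resolvent equation (4.1) enters the proof only through Lemma 4.2. To treat another rule for selecting graph points, such as forward steps or inexact resolvents, it would suffice to establish the conclusion of that lemma for the new rule. We have not pursued this here.

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] Alotaibi, A., Combettes, P. L., Shahzad, N.: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn-Tucker set. SIAM J. Optim. 24(4), 2076–2095 (2014). arXiv:1312.6696

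[2] Banert, S., Rudzusika, J., Öktem, O., Adler, J.: Accelerated forward-backward optimization using deep learning. SIAM J. Optim. 34(2), 1236–1263 (2024)

[3] Bauschke, H. H.: A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators". arXiv:0905.3438 (2009)

[4] Bello, A. U., Yusuf, H.: Projective splitting with deviations with application to robust proton therapy treatment planning. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-9939805/v1

[5] Bùi, M. N.: Projective splitting as a warped proximal algorithm. arXiv:2106.02661 (2021)

[6] Eckstein, J., Svaiter, B. F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111, 173–199 (2008)

[7] Eckstein, J., Svaiter, B. F.: General projective splitting methods for sums of maximal monotone operators. SIAM J. Control Optim. 48(2), 787–811 (2009)

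[8] Giselsson, P.: Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449 (2019)

[9] Madariaga, J. I.: Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions. arXiv:2612.12008 (2026)

[10] Marques Alves, M., Geremia, M., Marcavillaca, R. T.: A relative-error inertial-relaxed inexact projective splitting algorithm. J. Convex Anal. 31(1), 1–24 (2024). arXiv:2002.07878

[11] Minty, G. J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)

[12] Motzkin, T. S., Schoenberg, I. J.: The relaxation method for linear inequalities. Canad. J. Math. 6, 393–404 (1954)

[13] Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967)

[14] Sadeghi, H., Banert, S., Giselsson, P.: Forward-backward splitting with deviations for monotone inclusions. Appl. Set-Valued Anal. Optim. 6, 113–135 (2024). arXiv:2112.00776

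[15] Svaiter, B. F.: On weak convergence of the Douglas-Rachford method. SIAM J. Control Optim. 49, 280–287 (2011). arXiv:1007.2173
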